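\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rnl}{\rho_{\mathrm{nonlinear}}}
\newcommand{\Ctr}{C_{\mathrm{train}}}
\newcommand{\Cte}{C_{\mathrm{test}}}
\newcommand{\En}{\E_{\mathrm{new}}}

\theoremstyle{definition}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\tcolorboxenvironment{result}{breakable,sharp corners,boxrule=0.5pt,colback=black!3}
\tcolorboxenvironment{lemma}{breakable,sharp corners,boxrule=0.5pt,colback=black!3}

\title{Why does linear attention see a nonlinear teacher as noise?\\ A proof by symmetry}
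\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear attention is predicted to have the same asymptotic in-context error on single-index tasks as on linear tasks with extra label noise. Letey et al.\ derived this equivalence by matching second moments and appealing to a resolvent calculation for the linear model. We give a direct and rigorous proof that solves neither model. The kernel of linear attention does not change when all pretraining queries are rotated together. Averaging over this rotation, and over the signs of the queries, turns the nonlinear part of the labels into white noise, up to an error that the effective-rank hypothesis absorbs. The proof covers every measurable link of polynomial growth and allows task covariances of unbounded norm. It holds at every positive ridge, and hence in the ridgeless limit.
\end{abstract}

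\section{Introduction}

In the reduced linear-attention model of in-context learning (ICL), pretraining is a ridge regression with about $d^2$ parameters, where $d$ is the token dimension. \citet{lu} computed its asymptotic error on linear tasks, and \citet{align} extended the computation to general task covariances. \citet{source} then considered single-index tasks. Their main result is a nonlinearity--noise equivalence: the linear Hermite mode of the link acts as signal, and all other modes act as label noise.

Their derivation passes through the solution of the linear model. It matches the leading second moments of features and labels, and then invokes the extended resolvent and self-consistent equations of \citet{align}. This route contains heuristic steps, as both \citet{lu} and \citet{source} point out. Matching moments is not enough by itself, because the nonlinear part of a label is a function of the query, and the query also enters the features. \citet{gu} study related models by the replica method and take Gaussian equivalence as an ansatz. We know of no earlier rigorous proof.

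Here we replace the solution of the linear model by a symmetry of the queries. The key step, Lemma~\ref{lem:white}, is a short computation with Hermite polynomials. The equivalence then needs no self-consistent equation, deterministic equivalent or universality theorem. It uses linear algebra and four textbook facts about Gaussians. The Marchenko--Pastur law enters only at the very end, to evaluate the error when the linear mode is absent.

Several ingredients have precedents. That a misspecified link acts as noise is classical in ordinary regression \citep{brillinger,liduan,tah}. Averaging a target over rotations, and the near-orthogonality of its high-degree components across samples, are familiar from kernel and random-feature regression \citep{gmmm,mm}. Splitting the context along the task direction is also how \citet{source} compute their moments. Lemma~\ref{lem:norm} is a crude form of a theorem of \citet{ahh}, for which we include a short proof, and Lemma~\ref{lem:stable} uses the usual leave-one-out method.

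\section{Setup}

We use the model of \citet{source}.

\paragraph{Single-index tasks.}
A prompt with task $w\in\R^d$ consists of a context $(\bm x_i,y_i)_{i\le\ell}$ and a query $\bm x_{\mathrm{test}}$. Each label, including that of the query, is
\[
y=f(\bm x^\top w)+\varepsilon,\qquad \bm x\sim\cN(0,I_d/d),\quad \varepsilon\sim\cN(0,\rho),
\]
with all covariates and noises independent. The $n$ pretraining prompts are divided evenly among $k$ independent tasks $w_1,\dots,w_k\sim\cN(0,\Ctr)$.\footnote{We use only that each task serves $O(d)$ prompts. A uniformly random assignment has this property except with exponentially small probability, so it is covered by conditioning on the assignment.} A test prompt has a fresh task from $\cN(0,\Cte)$.

\paragraph{Nonlinearity.}
The link $f$ is measurable and grows at most polynomially. Let $h_m$ be the orthonormal Hermite polynomials and $g\sim\cN(0,1)$. Put
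\[
a_m=\E[f(g)h_m(g)],\qquad \rnl=\rho+\sum_{m\ne1}a_m^2,\qquad \rho_f=\rnl+a_1^2 .
\]

\paragraph{Proportional limit.}
We let $d\to\infty$ with $\alpha=\ell/d$, $\kappa=k/d$ and $\tau=n/d^2$ fixed and positive.

\paragraph{Reduced linear-attention predictor.}
The prediction is $\widehat y_{\mathrm{test}}=\bm x_{\mathrm{test}}^\top\Gamma z$, where $\Gamma\in\R^{d\times(d+1)}$ and
\[
z=\Big(\frac d\ell\sum_{i\le\ell}y_i\bm x_i,\ \frac1\ell\sum_{i\le \ell}y_i^2\Big)\in\R^{d+1}.
\]
The trained matrix $\Gamma^*$ minimises $\sum_{\mu\le n}(y^\mu_{\mathrm{test}}-\widehat y^\mu_{\mathrm{test}})^2+\frac nd\lambda\|\Gamma\|_F^2$. Its error on a new prompt,
\[
\cE(\lambda)=\En\big(y_{\mathrm{test}}-\bm x_{\mathrm{test}}^\top\Gamma^*z\big)^2,
\]
is a function of the pretraining data. As in \citet{lu} and \citet[Appendix C]{source}, the ridgeless error $e_{\mathrm{ICL}}$ is obtained by taking the large-$d$ asymptotics of $\cE(\lambda)$ first and then letting $\lambda\downarrow0$.

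\section{Theoretical results and analysis}

Write $\cE^{\mathrm{nonlinear}}$ for the error above. Write $\cE^{\mathrm{linear}}$ for the error with the identity link, covariances $a_1^2\Ctr$ and $a_1^2\Cte$, and noise variance $\rnl$. We take the pretraining tasks of the linear model to be $a_1w_1,\dots,a_1w_k$.

\begin{result}[Nonlinearity--noise equivalence]\label{res:main}
Suppose that $\tr C=d$ and $\tr C^2=o(d^2)$ for $C=\Ctr$ and $C=\Cte$. Then for every $\lambda>0$,
\begin{equation}\label{eq:main}
\E\,\big|\cE^{\mathrm{nonlinear}}(\lambda)-\cE^{\mathrm{linear}}(\lambda)\big|\longrightarrow0 .
\end{equation}
In particular,
\begin{equation}\label{eq:ridgeless}
e^{\mathrm{nonlinear}}_{\mathrm{ICL}}(\Ctr,\Cte,\rho)=e^{\mathrm{linear}}_{\mathrm{ICL}}(a_1^2\Ctr,a_1^2\Cte,\rnl).
\end{equation}
If $a_1=0$, then $\cE^{\mathrm{nonlinear}}(\lambda)$ converges in $L^1$ to a constant, and
\begin{equation}\label{eq:zero}
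e^{\mathrm{nonlinear}}_{\mathrm{ICL}}=\rnl\begin{cases}1/(1-\tau),&\tau<1,\\ \tau/(\tau-1),&\tau>1.\end{cases}
\end{equation}
\end{result}

Equations \eqref{eq:ridgeless} and \eqref{eq:zero} are Result~1 of \citet{source}. By \eqref{eq:main}, any asymptotic formula for one model, valid in probability or in expectation, is valid for the other at the same $\lambda$. This gives \eqref{eq:ridgeless} without a closed form for either side. The proof occupies Appendices~\ref{app:context}--\ref{app:derivation} and rests on two observations.

\paragraph{The context sees two numbers.}
Given the task and the labels, the components of the context covariates orthogonal to the task are still Gaussian. So the first block of $z$ is exactly a multiple of $w$ plus a multiple of a standard Gaussian vector. The limits of the coefficients depend on the teacher only through $a_1$ and $\rho_f$ (Appendix~\ref{app:context}).

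\paragraph{The rest of the label is white.}
Rotate all queries by one random orthogonal matrix and flip their signs independently. After a change of coordinates, this leaves the design matrix fixed and changes only the labels. The signs decorrelate the even Hermite modes of different labels exactly. The rotation leaves correlations of size $d^{-3/2}$ between odd modes of degree at least three. There are about $d^4$ pairs of prompts, so the covariance of the nonlinear parts is diagonal up to $O(\sqrt d)$ in Frobenius norm (Appendix~\ref{app:rotation}). The test error pairs this covariance with a matrix of Frobenius norm about $d^{-3/2}\|\Cte\|_F$. The discrepancy is therefore of order $\|\Cte\|_F/d$, which tends to zero by hypothesis.

\medskip
Appendix~\ref{app:design} shows that the coefficients in $z$ may be replaced by their limits. Appendix~\ref{app:derivation} combines these facts and obtains concentration from the Gaussian Poincar\'e inequality.

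\section{Conclusion}

The nonlinearity--noise equivalence follows from the orthogonal symmetry of the queries and does not depend on solving the linear model. Symmetry makes the higher Hermite modes nearly uncorrelated across prompts, and a quadratic test error sees only their correlations.

\appendix

\section{Gaussian equivalent for the context}\label{app:context}

\paragraph{Conventions.}
Fix $\lambda>0$ and take $d$ large. Assume $\rho_f>0$, since otherwise all labels vanish. Constants $K$ do not depend on $d$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|X\|_q=(\E|X|^q)^{1/q}$. The notation $X=O_*(\epsilon)$ means that $\|X\|_q=O(\epsilon)$ for every fixed $q<\infty$, and likewise for $o_*$. By H\"older's inequality such estimates can be multiplied. Vectors in $\R^d$ are padded with a zero when needed, and $\vect(xz^\top)=x\otimes z$.

We use the following facts \citep{janson,blm,vershynin}.
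\begin{itemize}
\item[(G1)] If $g,g'$ are jointly Gaussian and standard with correlation $t$, then $\E[h_m(g)h_{m'}(g')]=t^m\mathbf 1_{m=m'}$.
\item[(G2)] A locally Lipschitz function $F$ of a standard Gaussian vector has $\Var F\le\E|\nabla F|^2$.
\item[(G3)] A vector-valued polynomial $\pi$ of degree $m$ in a Gaussian vector has $\|\pi\|_q\le K_{m,q}\|\pi\|_2$.
\item[(G4)] An $m\times d$ standard Gaussian matrix $Z$ has $(\E\|Z\|^q)^{1/q}\le K\sqrt{m+d+q}$ for all $q\ge1$.
\end{itemize}

From now on we rescale covariates to $x=\sqrt d\,\bm x\sim\cN(0,I_d)$. Let $x_\mu,y_\mu,\varepsilon_\mu$ be the query of prompt $\mu$, its label and its noise. Then $\Theta=\Gamma^*/\sqrt d$ minimises
\[
\frac1n\sum_{\mu\le n}(y_\mu-x_\mu^\top\Theta z_\mu)^2+\lambda\|\Theta\|_F^2 .
\]
Write each task as $w=\sqrt d\,ru$ with $r>0$ and $|u|=1$, and set
\[
a(r)=\E_g[gf(rg)],\qquad \psi_r(g)=f(rg)-a(r)g .
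\]
A label is then $a(r)u^\top x+\psi_r(u^\top x)+\varepsilon$, and $\psi_r$ has no linear mode.

\begin{lemma}[The context statistic]\label{lem:context}
For a pretraining or test prompt, $r-1$, $r^{-1}-1$ and $f(rg)-f(g)$ are $o_*(1)$, where $g$ is independent of $w$. Moreover,
\[
z=(A\sqrt d\,u+\sigma\xi,\ s),\qquad \sigma=\sqrt{s/\alpha},
\]
where $\xi\sim\cN(0,I_d)$ is independent of $w$, and $A-a(r)$ and $s-\rho-\E_gf(rg)^2$ are $O_*(d^{-1/2})$.
\end{lemma}

\begin{proof}
We have $r^2=\sum_jp_jg_j^2$ with independent standard Gaussians $g_j$, where $p_j\ge0$, $\sum p_j=1$ and $\sum p_j^2\to0$. So $r\to1$ in probability, and its positive moments are bounded by Jensen's inequality. Once $q\max p_j\le1/2$, the inequality $r\ge\prod|g_j|^{p_j}$ and Jensen's inequality give $\E r^{-q}\le(\E|g|^{-1/2})^{2q}$.

For continuous $f$ it follows that $f(rg)-f(g)\to0$ in probability. This extends to measurable $f$ by approximation, since for $1/2\le r\le2$ the density of $rg$ is at most four times that of $2g$. Bounded moments of all orders turn convergence in probability into $o_*(1)$.

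For the context covariates put $g_i=u^\top x_i$, and take fresh standard Gaussians $g_i'$, which we count as part of the context. The vectors $x_i'=x_i-(g_i-g_i')u$ are standard Gaussian and independent of each other, of $w$ and of the labels. The formula for $z$ holds with
\[
A=\frac1\ell\sum_iy_i(g_i-g_i'),\qquad s=\frac1\ell\sum_iy_i^2,\qquad \xi=\frac1{\sqrt{\ell s}}\sum_iy_ix_i',
\]
where we take $\xi=x_1'$ if $s=0$. Given $w$, both $A$ and $s$ are averages of $\ell$ independent terms with the stated means and with moments polynomially bounded in $r$.
\end{proof}

Define the limiting statistic
\[
\bar z=(a_1\sqrt d\,u+\bar\sigma\xi,\ \rho_f),\qquad\bar\sigma=\sqrt{\rho_f/\alpha}.
\]
Throughout, $J$ denotes the set of prompts that share one task. A maximum over $J$ costs a factor $O(d^{1/q})$ in $L^q$, and $r$ is constant on $J$. So Lemma~\ref{lem:context} and (G4) give
\begin{equation}\label{eq:close}
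\max_{\mu\in J}\big(|A_\mu-a_1|+|\sigma_\mu-\bar\sigma|+|s_\mu-\rho_f|\big)=o_*(1),\qquad \max_{\mu\in J}|z_\mu-\bar z_\mu|=o_*(\sqrt d),
\end{equation}
and the same holds for a test prompt.

Given its task and context, the test query $x$ is uncorrelated with $\psi_r(u^\top x)+\varepsilon$. Hence
\begin{equation}\label{eq:risk}
\cE=\rho+\E\psi_r(g)^2+N^2=\rnl+N^2+o(1),\qquad N^2=\En|\Theta z-a(r)u|^2 .
\end{equation}
To measure this error, put
\[
D=I_d\otimes(\En\bar z\bar z^\top)^{1/2},\qquad D_0=I_d\otimes\big(\En(z-\bar z)(z-\bar z)^\top\big)^{1/2},
\]
so that $\En|\Theta\bar z|^2=|D\vect\Theta|^2$, and similarly for $D_0$. For a unit vector $\bm e$ we have $\|\sqrt d\,\bm e^\top u\|_2\le\|r^{-1}\|_4\|\bm e^\top w\|_4\le K\|\Cte\|^{1/2}=o(\sqrt d)$. Together with \eqref{eq:close}, this gives
\begin{equation}\label{eq:D}
\|D\|+\|D_0\|=o(\sqrt d),\qquad \|D\|_F=O(d),\qquad \|D_0\|_F=o(d).
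\end{equation}

\section{Rotation averages}\label{app:rotation}

Generate the pretraining queries as
\[
x_\mu=\zeta_\mu O\tilde x_\mu ,
\]
where $O$ is Haar orthogonal, the $\zeta_\mu$ are uniform signs, and the $\tilde x_\mu$ are standard Gaussian, all independent. This does not change the law of the data. Let $\cF$ be generated by the tasks, the contexts and the $\tilde x_\mu$. Put
\[
\theta_0=d^{-1/2}\vect[\,O^\top\ \ 0\,]\in\R^{d(d+1)} .
\]
Then $\E[\theta_0\theta_0^\top\mid\cF]=\Pi/d^2$, where the projection $\Pi$ sets the last column of a matrix to zero. So for every $\cF$-measurable matrix $L$,
\begin{equation}\label{eq:haar}
\E|L\theta_0|^2\le d^{-2}\,\E\|L\|_F^2 .
\end{equation}

\begin{lemma}[Nonlinear modes are white]\label{lem:white}
Let $\eta_\mu=\zeta_\mu\phi_\mu(u_\mu^\top x_\mu,\varepsilon_\mu)$, where the function $\phi_\mu$ is determined by the task of prompt $\mu$. Suppose that $\E_{g,\varepsilon}[g\phi_\mu(g,\varepsilon)]=0$ and $\E\eta_\mu^4\le K$, and put $\rho_\mu=\E_{g,\varepsilon}\phi_\mu(g,\varepsilon)^2$. Then the vector $\omega=(d\,\theta_0,\eta)$ satisfies
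\[
\E[\omega\omega^\top\mid\cF]=\big(\Pi\oplus\diag(\rho_\mu)\big)+R,\qquad \E\|R\|_F^2\le Kd .
\]
\end{lemma}

\begin{proof}
Let primes denote an independent redraw of $O$, the signs and the query noises. Then $\E(\E[Y\mid\cF])^2=\E[YY']$ for any square-integrable $Y$.

Condition on the tasks, $O$ and $O'$, and call the resulting expectation $\E_0$. The pairs $(\eta_\mu,\eta_\mu')$ are now independent over $\mu$. The Gaussians $u_\mu^\top O\tilde x_\mu$ and $u_\mu^\top O'\tilde x_\mu$ have correlation $t_\mu=u_\mu^\top Qu_\mu$, where $Q=OO'^\top$.

Averaging over $\zeta_\mu$ and $\varepsilon_\mu$ turns $\eta_\mu$ into an odd function of $u_\mu^\top O\tilde x_\mu$ with no linear mode. It turns $\eta_\mu^2-\rho_\mu$ into an even function with mean zero. By (G1),
\[
|\E_0[\eta_\mu\eta_\mu']|\le\rho_\mu|t_\mu|^3,\qquad \E_0[(\eta_\mu^2-\rho_\mu)(\eta_\mu'^2-\rho_\mu)]\le t_\mu^2\,\E_0\eta_\mu^4,
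\]
and both left sides depend on $O,O'$ only through $t_\mu$.

Given the tasks, $t_\mu$ is distributed as a coordinate of a uniform unit vector, so $\E t_\mu^{2j}\le K_jd^{-j}$. Also, the mean of $\tr Q$ given $t_\mu$ and the tasks is $t_\mu$. To see this, write $Q$ in a basis starting with $u_\mu$ and negate all columns but the first. Therefore, for $\mu\ne\nu$,
\begin{align*}
\E\big(\E[\eta_\mu\eta_\nu\mid\cF]\big)^2&\le\E[\rho_\mu\rho_\nu|t_\mu t_\nu|^3]\le Kd^{-3},\\
\E\big(\E[\eta_\mu^2\mid\cF]-\rho_\mu\big)^2&\le \E[t_\mu^2\,\E_0\eta_\mu^4]\le Kd^{-1},\\
\E\big|\E[\eta_\mu\,d\,\theta_0\mid\cF]\big|^2&=d\,\E[\eta_\mu\eta_\mu'\tr Q]\le d\,\E[\rho_\mu t_\mu^4]\le Kd^{-1}.
\end{align*}
Summing gives $\E\|R\|_F^2\le K(n^2d^{-3}+nd^{-1})\le Kd$.
\end{proof}

We use the lemma as follows. Let $L$ be $\cF$-measurable with $\|L\|\le K$. Let $M$ be deterministic with $\|M\|\|M\|_F=o(d^{3/2})$, as $D$ and $D_0$ are by \eqref{eq:D}. Then $\|L^\top M^\top ML\|_F=o(d^{3/2})$, so the pairing of this matrix with $R$ is $o(n)$ in $L^1$. Thus
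\begin{equation}\label{eq:white}
\E\big[|ML\omega|^2\mid\cF\big]=\big\|ML\big(\Pi\oplus\diag(\sqrt{\rho_\mu})\big)\big\|_F^2+o(n)\qquad\text{in }L^1 .
\end{equation}

\section{Estimates for the design matrix}\label{app:design}

Let $U$, $\bar U$ and $\Xi$ be the $n\times d(d+1)$ matrices whose rows are $\tilde x_\mu\otimes z_\mu/\sqrt n$, $\tilde x_\mu\otimes\bar z_\mu/\sqrt n$ and $\tilde x_\mu\otimes\xi_\mu/\sqrt n$. Put
\[
G=(U^\top U+\lambda I)^{-1},\qquad T=GU^\top,
\]
and define $\bar G,\bar T$ from $\bar U$ in the same way. All of these are $\cF$-measurable. We always have $\|G\|\le\lambda^{-1}$ and $\|T\|\le\lambda^{-1/2}$, and likewise for $\bar G$ and $\bar T$.

\begin{lemma}[The Gaussian part is bounded]\label{lem:norm}
For some $K$, the probability that $\|\Xi\|>K$ is exponentially small in $d$.
\end{lemma}

\begin{proof}
Let $P_\mu$ be the projection onto $\tilde x_\mu$, and let $W=\sum_\mu P_\mu\otimes\xi_\mu\xi_\mu^\top$. Then $\|\Xi\|^2\le\|W\|\max_\mu|\tilde x_\mu|^2/n$. By (G4) and Markov's inequality, it suffices to show that $\E\tr W^d\le(Kd)^d$. We have
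\[
\E\tr W^d=\sum_{\mu_1,\dots,\mu_d}\E\tr(P_{\mu_1}\cdots P_{\mu_d})\ \E\tr(\xi_{\mu_1}\xi_{\mu_1}^\top\cdots\xi_{\mu_d}\xi_{\mu_d}^\top),
\]
and the second factor is a sum of Gaussian moments, so it is nonnegative.

We bound the first factor by a standard randomisation \citep[cf.][]{pisier}. Take independent uniform diagonal sign matrices $Q_1,\dots,Q_{j-1}$, and let $Q_j$ be their product. Then $\E[Q_1\otimes\dots\otimes Q_j]=\sum_i(\bm e_i\bm e_i^\top)^{\otimes j}$, where the $\bm e_i$ are the coordinate vectors. After conjugating all the $Q_i$ by one Haar matrix, this expectation becomes $d\,\E P_\mu^{\otimes j}$. Make this substitution independently for each of the $p$ distinct indices among $\mu_1,\dots,\mu_d$. The first factor becomes $d^{-p}$ times the mean trace of an orthogonal matrix, so it is at most $d^{1-p}$.

The value $d^{1-p}$ is attained if the $P_\mu$ are replaced by independent uniform coordinate projections. In that case $W$ has $d$ diagonal blocks of the form $Z^\top Z$, where $Z$ is an $m\times d$ Gaussian matrix and $m\sim\mathrm{Bin}(n,1/d)$. So by (G4),
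\[
\E\tr W^d\le d^2K^d\,\E(d+m)^d\le d^2(Kd)^d\,\E e^m\le d^2(Kd)^de^{2\tau d}.\qedhere
\]
\end{proof}

The next lemma lets us replace $z$ by $\bar z$. Its leave-one-out argument is what allows $\|\Cte\|$ to diverge.

\begin{lemma}[Stability]\label{lem:stable}
(a) Let $\delta_\mu$ be determined by the task and context of prompt $\mu$, and suppose that $\|\max_{\mu\in J}|\delta_\mu|\|_4\le\epsilon$ for all $J$. Then $\E\|MT\diag(\delta_\mu)\|_F^2\le K\epsilon^2\|M\|_F^2$ for every deterministic $M$.

\smallskip
(b) $\E\|D(T-\bar T)\|_F^2+\E\|D(G-\bar G)\|_F^2=o(n)$.
\end{lemma}

\begin{proof}
\emph{Moments of one prompt.} We claim that, uniformly over fixed matrices $V$ with $\|V\|_F\le1/\lambda$,
\begin{equation}\label{eq:hyper}
\|Vz\|_4\le K(1+\|Vz\|_2),\qquad\text{and if $a_1\ne0$,}\quad\|V(z-\bar z)\|_2\le o(1)(1+\|Vz\|_2).
\end{equation}
By Lemma~\ref{lem:context}, $Vz=r^{-1}a(r)Vw+O_*(1)$, which settles the case $a\equiv0$. The function $a(r)=(2\pi)^{-1/2}r^{-2}\int tf(t)e^{-t^2/(2r^2)}dt$ is analytic on $r>0$ and grows at most polynomially. So in all other cases
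\[
r^{-1}a(r)=(c+o_*(1))(r^2-1)^m
\]
for a fixed $c\ne0$ and a fixed integer $m\ge0$. By (G3), $1+\|Vz\|_q$ is then comparable to $1+\|(r^2-1)^mVw\|_2$ for $q=2,4$. This proves the first bound. If $a_1\ne0$ then $m=0$, and the second bound follows because $\|V(z-\bar z)\|_2\le o(1)(1+\|Vw\|_4)$ by \eqref{eq:close}. Replacing $a(r)$ by the constant $a_1$ proves \eqref{eq:hyper} with $z$ and $\bar z$ exchanged.

\emph{Part (a).} Fix a unit vector $\bm e$ and let $v=G\bm e$, so that $Uv=T^\top\bm e$. Let $U_J$ consist of the rows of $U$ in $J$. Define $G_J$ as $G$ with those rows removed, and put $v_J=G_J\bm e=\vect V$. The resolvent identity $v_J-v=G_JU_J^\top U_Jv$ gives
\begin{equation}\label{eq:loo}
|U_Jv|\le|U_Jv_J|\le(1+\|U_J\|^2/\lambda)|U_Jv|,\qquad |v-v_J|\le\|U_J\|\,|U_Jv|/\lambda .
\end{equation}
If $\tilde X_J$ has rows $\tilde x_\mu$ for $\mu\in J$, then $\|U_J\|\le\|\tilde X_J\|\max_{\mu\in J}|z_\mu|/\sqrt n=O_*(1)$. In the same way, $\Delta=U-\bar U$ has $\|\Delta_J\|=o_*(1)$.

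Let $\|\cdot\|_{q,J}$ be the $L^q$ norm over the task and prompts of $J$ alone. These are independent of $V$. Put $Y_J=|U_Jv_J|+\sqrt{|J|/n}$. The entries of $U_Jv_J$ are $\tilde x_\mu^\top Vz_\mu/\sqrt n$, so by \eqref{eq:hyper} both $\|Y_J\|_{2,J}$ and $\|Y_J\|_{4,J}$ are comparable to $\sqrt{|J|/n}\,(1+\|Vz\|_{2,J})$. H\"older's inequality $\|Y\|_2^3\le\|Y\|_1\|Y\|_4^2$, followed by \eqref{eq:loo} and Cauchy--Schwarz, gives
\[
\|Y_J\|_{4,J}\le K\|Y_J\|_{1,J}\le K\big(\|U_Jv\|_{2,J}+\sqrt{|J|/n}\big).
\]
Squaring and summing over tasks, we obtain
\begin{equation}\label{eq:sumY}
\sum_J\E\|Y_J\|_{4,J}^2\le K(\E|Uv|^2+1)\le K .
\end{equation}
Since $|U_Jv|\le Y_J$, it follows that $\E|\diag(\delta_\mu)T^\top\bm e|^2\le K\epsilon^2$. Apply this to the rows of $M$.

\emph{Part (b).} Let $\bar v=\bar G\bm e$. Pairing the equation $(U^\top U+\lambda I)v=(\bar U^\top\bar U+\lambda I)\bar v$ with $v-\bar v$ gives
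\[
|Uv-\bar U\bar v|^2+\lambda|v-\bar v|^2=\langle Uv,\Delta\bar v\rangle-\langle\bar U\bar v,\Delta v\rangle .
\]
Apply this to the columns of $D$ and sum:
\[
\|D(T-\bar T)\|_F^2+\lambda\|D(G-\bar G)\|_F^2\le K\|D\|_F\big(\|\Delta GD\|_F+\|\Delta\bar GD\|_F\big).
\]
It remains to show that the last two norms have mean $o(d)$. If $a_1=0$, this holds because $\|D\|\le K$ and $\E\|\Delta\|_F^2=o(d^2)$. If $a_1\ne0$, then \eqref{eq:loo} and \eqref{eq:hyper} give
\[
|\Delta_Jv|\le|\Delta_Jv_J|+\|\Delta_J\|\|U_J\|Y_J/\lambda,\qquad\text{so}\qquad\|\Delta_Jv\|_{2,J}\le o(1)\|Y_J\|_{4,J}.
\]
By \eqref{eq:sumY}, $\E|\Delta G\bm e|^2=o(1)$ uniformly in $\bm e$, and hence $\E\|\Delta GD\|_F^2=o(d^2)$. Exchanging $z$ and $\bar z$ gives the same bound for $\bar G$.
\end{proof}

\section{Derivation of the ICL formula}\label{app:derivation}

We compare the model with a reference model in which the context coefficients equal their limits and the link is Lipschitz. Choose a $\sqrt d$-Lipschitz function $\bar\psi$, depending on $d$, with
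\[
\E[g\bar\psi(g)]=0,\qquad\|\bar\psi(g)-\psi_1(g)\|_4\to0 .
\]
This is possible because Lipschitz functions are dense in Gaussian $L^4$, and their linear modes can be subtracted. Let $\bar\Theta$ be the ridge solution for the statistics $\bar z_\mu$ and the labels
\[
\bar y_\mu=a_1u_\mu^\top x_\mu+\bar\psi(u_\mu^\top x_\mu)+\varepsilon_\mu,
\]
and put $\bar N^2=\En|\bar\Theta\bar z-a_1u|^2$.

In Steps 1 and 2 we work on the $\cF$-measurable event $\|\Xi\|\le K$. Its complement contributes $o(1)$ by Lemma~\ref{lem:norm}, since all quantities below have moments polynomially bounded in $d$.

\paragraph{Step 1: passing to the reference model.}
Multiplying the $\mu$th residual by $\zeta_\mu$ shows that $\theta=\vect(O^\top\Theta)$ equals $T(\zeta_\mu y_\mu)_\mu/\sqrt n$. Here
\[
\zeta_\mu y_\mu=a(r_\mu)\,u_\mu^\top O\tilde x_\mu+\eta_\mu,\qquad \eta_\mu=\zeta_\mu\big(\psi_{r_\mu}(u_\mu^\top x_\mu)+\varepsilon_\mu\big).
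\]
Define $\bar\theta$ and $\bar\eta$ in the same way from $\bar\Theta$ and $\bar\psi$. Lemma~\ref{lem:white} applies to each of $\eta$, $\bar\eta$ and $\eta-\bar\eta$.

Let $\Sigma=\diag(\sigma_\mu)$. The $\mu$th entry of $(U-\Sigma\Xi)\theta_0$ is $A_\mu u_\mu^\top O\tilde x_\mu/\sqrt n$. Since $A_\mu-a(r_\mu)=O_*(d^{-1/2})$ and $TU=I-\lambda G$, we get
\begin{equation}\label{eq:theta}
\begin{aligned}
\theta&=(I-\lambda G-T\Sigma\Xi)\theta_0+T\eta/\sqrt n+O_*(d^{-1/2}),\\
\bar\theta&=(I-\lambda\bar G-\bar\sigma\bar T\Xi)\theta_0+\bar T\bar\eta/\sqrt n .
\end{aligned}
\end{equation}
By \eqref{eq:D}, the remainder is $o_*(1)$ after multiplication by $D$ or $D_0$. Write
\[
T\Sigma-\bar\sigma\bar T=T(\Sigma-\bar\sigma I)+\bar\sigma(T-\bar T),\qquad T\eta-\bar T\bar\eta=T(\eta-\bar\eta)+(T-\bar T)\bar\eta,
\]
and apply \eqref{eq:haar} and \eqref{eq:white} term by term. With $\rho_\mu=\rho+\E_g\psi_{r_\mu}^2$ and $\delta_\mu^2=(\sigma_\mu-\bar\sigma)^2+\E_g(\psi_{r_\mu}-\bar\psi)^2$, this gives
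\begin{align*}
\E|D_0\theta|^2&\le\frac Kn\,\E\Big[\|D_0\|_F^2+\|D_0T\Sigma\|_F^2+\|D_0T\diag(\sqrt{\rho_\mu})\|_F^2\Big]+o(1),\\
\E|D(\theta-\bar\theta)|^2&\le\frac Kn\,\E\Big[\|D(G-\bar G)\|_F^2+\|D(T-\bar T)\|_F^2+\|DT\diag(\delta_\mu)\|_F^2\Big]+o(1).
\end{align*}
By Lemma~\ref{lem:context} and \eqref{eq:close}, the maxima of $\sigma_\mu$ and $\sqrt{\rho_\mu}$ over $J$ are bounded in $L^4$, and that of $\delta_\mu$ tends to zero in $L^4$. So both right sides tend to zero by Lemma~\ref{lem:stable} and \eqref{eq:D}. The triangle inequality gives
\[
|N-\bar N|\le|D_0\theta|+|D(\theta-\bar\theta)|+\|a(r)-a_1\|_2 ,
\]
and therefore $\|N-\bar N\|_2\to0$.

\paragraph{Step 2: averaging over the symmetry.}
The two summands of $\bar z=(a_1\sqrt d\,u,0)+(\bar\sigma\xi,\rho_f)$ are independent, and the first has mean zero. Define $D_1$ and $D_2$ from them as $D$ was defined from $\bar z$. Then $D_1^2+D_2^2=D^2$ and
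\[
\bar N^2=|D_1(\bar\theta-\theta_0)|^2+|D_2\bar\theta|^2 .
\]
By \eqref{eq:theta}, both $\bar\theta-\theta_0$ and $\bar\theta$ have the form $L\omega/\sqrt n$, with $\omega=(d\,\theta_0,\bar\eta)$ and $\|L\|\le K$. Each $\bar\eta_\mu$ has second moment $\rho+\E\bar\psi(g)^2$, which tends to $\rnl$. So \eqref{eq:white} gives
\begin{equation}\label{eq:BV}
\E[\bar N^2\mid\cF]=\mathcal B+\rnl\mathcal V+o(1)\qquad\text{in }L^1,
\end{equation}
where, with $S=\lambda\bar G+\bar\sigma\bar T\Xi$,
\[
\mathcal B=\frac{\|D_1S\Pi\|_F^2+\|D_2(I-S)\Pi\|_F^2}{d^2}\le K,\qquad\mathcal V=\frac{\|D\bar T\|_F^2}{n}\le K .
\]
In particular $\|\bar N\|_2\le K$. The quantities $\mathcal B$ and $\mathcal V$ are functions of the tasks and of the independent standard Gaussians $\tilde x_\mu,\xi_\mu$. These functions depend on $(f,\rho)$ only through $a_1$ and $\rho_f$.

\paragraph{Step 3: concentration.}
Fix the tasks and write $\varepsilon_\mu=\sqrt\rho\,g_\mu$. Then $\bar N$ is a function of the standard Gaussian vector $(x_\mu,\xi_\mu,g_\mu)_{\mu\le n}$. Let $H$ have rows $x_\mu\otimes\bar z_\mu/\sqrt n$, and form $G_H$ and $T_H$ from it as before, so that $\vect\bar\Theta=T_H\bar y/\sqrt n$. When the Gaussian vector moves at unit speed,
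\[
\|\dot H\|\le \frac K{\sqrt n}\max_\mu(|\bar z_\mu|+|x_\mu|)=O_*(d^{-1/2}),\qquad|\dot{\bar y}|\le K\sqrt d .
\]
Also $\dot T_H=G_H\dot H^\top(I-HT_H)-T_H\dot HT_H$ has norm at most $K\|\dot H\|$, and $|\bar y|/\sqrt n$ is bounded in $L^4$. So the operator norm of the derivative of $\vect\bar\Theta$ is $O(d^{-1/2})$ in $L^2$. Since $\bar N$ is $\|D\|$-Lipschitz in $\vect\bar\Theta$, (G2) gives
\[
\E\Var(\bar N\mid w_1,\dots,w_k)\le K\|D\|^2/d\to0 .
\]
As $\|\bar N\|_2\le K$, it follows that $\bar N^2-\E[\bar N^2\mid w_1,\dots,w_k]\to0$ in $L^1$.

\paragraph{Step 4: the equivalence.}
Equation \eqref{eq:risk} and Steps 1--3 give
\begin{equation}\label{eq:final}
\cE(\lambda)=\rnl+\E\big[\mathcal B+\rnl\mathcal V\mid w_1,\dots,w_k\big]+o(1)\qquad\text{in }L^1 .
\end{equation}
The main term depends on $(f,\rho)$ only through $a_1$ and $\rnl$. These two numbers are unchanged if we replace $f$ by $t\mapsto a_1t$ and $\rho$ by $\rnl$. That replacement is exactly the linear model with tasks $a_1w$. This proves \eqref{eq:main}, and with it \eqref{eq:ridgeless}.

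\paragraph{Step 5: no linear mode.}
If $a_1=0$, then $D_1=0$ and $(I-S)\Pi=\bar T(\bar U-\bar\sigma\Xi)\Pi=0$, so $\mathcal B=0$. The matrix $D$ is bounded, and $D^2-\bar\sigma^2I$ and $\bar U-\bar\sigma\Xi$ have rank at most $d$. Hence
\[
\mathcal V=\frac1n\tr\big(D^2(\bar G-\lambda\bar G^2)\big)=\frac1n\tr F_\lambda(\Xi^\top\Xi)+O(1/d),\qquad F_\lambda(t)=\frac t{(t+\lambda/\bar\sigma^2)^2}.
\]

We use the Marchenko--Pastur theorem in the following form (\citealp{baizhou}; \citealp[Theorem 2.1]{yaskov}). Let $b_1,\dots,b_n$ be independent copies of $b\in\R^p$, where $\E bb^\top=I$ and $p/n\to c\in(0,\infty)$. If $\Var(b^\top Mb)=o(p^2)$ uniformly over $\|M\|\le1$, then the spectral distribution of $n^{-1}\sum b_\mu b_\mu^\top$ converges almost surely to the Marchenko--Pastur law $\mathrm{MP}_c$.

For $b=\tilde x\otimes\xi$ and $p=d^2$, (G2) gives $\Var(b^\top Mb)\le4\E[|b|^2(|\tilde x|^2+|\xi|^2)]=O(d^3)$, so the theorem applies. The function $F_\lambda$ is bounded and continuous. Thus $\mathcal V\to\tau^{-1}\int F_\lambda\,d\mathrm{MP}_{1/\tau}$ in $L^1$. As $\lambda\downarrow0$, this limit increases to the standard inverse moment
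\[
\frac1\tau\int_{t>0}\frac{d\mathrm{MP}_{1/\tau}(t)}t=\frac{\min(1,\tau)}{|1-\tau|}.
\]
By \eqref{eq:final}, the ridgeless error is $\rnl\big(1+\min(1,\tau)/|1-\tau|\big)$. This is \eqref{eq:zero}, and the proof of Result~\ref{res:main} is complete. \qed

\end{document}
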